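\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\RLT}{\mathcal{R}}
\newcommand{\DP}{\mathcal{D}}
\newcommand{\LandP}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ploose}{P^{\mathrm{loose}}}
\newcommand{\Ptight}{P^{\mathrm{tight}}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pd}{pd}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Iso}{Iso}

\title{Iterating the Reformulation-Linearization-Technique: Exact Worst-Case Ranks of Multiple-Choice Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
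\titlerunning{Iterating RLT: Exact Worst-Case Ranks}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  One round of the reformulation-linearization-technique (RLT) dominates the disjunction of every cardinality equation with right-hand side~$1$.
  We determine what iterated RLT, that is, the Lov\'asz-Schrijver procedure, achieves beyond these disjunctions for binary programs whose variables are partitioned into groups by such equations.
  For every constraint graph with at least one edge, and with unrestricted group sizes, the worst-case number of rounds needed to reach the integer hull is exactly a minor-monotone graph parameter that we call \emph{pivot depth}.
  For the disjunctions alone it is exactly the $2$-treedepth.
  Pivot depth lies between treewidth and $2$-treedepth, and both gaps are unbounded.
  The same parameter governs graph isomorphism: the fractional isomorphism polytope of two graphs survives $k$ rounds if and only if they have equally many homomorphisms from every graph of pivot depth at most $k+2$.
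  We prove an analogue of this last result for the semidefinite Lov\'asz-Schrijver operator.

  \keywords{reformulation-linearization-technique \and Lov\'asz-Schrijver rank \and disjunctive programming \and graph minors \and graph isomorphism}
\end{abstract}

\section{Introduction}
\label{sec_intro}

The \emph{reformulation-linearization-technique (RLT)} of Adams and Sherali~\cite{AdamsS86} strengthens a relaxation $P \subseteq [0,1]^N$ of a binary program by multiplying its constraints with the variables and their complements and linearizing the products.
There are two ways of repeating this step.
Multiplying with several factors at once gives the \emph{levels} of the Sherali-Adams hierarchy~\cite{SheraliA90}.
Projecting back to the original variables and starting again gives the \emph{rounds} of the procedure of Lov\'asz and Schrijver~\cite{LovaszS91}.
This paper is about rounds.
The number of rounds needed to reach the integer hull is the \emph{rank} of $P$.

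Hof and Walter~\cite{HofW25} recently described one round geometrically, as lift-and-project~\cite{BalasCC93} with an additional symmetry condition.
They also showed that, due to this condition, one round dominates the disjunction $\bigvee_{j \in J} (x_j = 1)$ whenever $\sum_{j \in J} x_j = 1$ is valid for $P$, however large $J$ is.
(Such equations were used earlier to design stronger RLT factors~\cite{SheraliAD98}.)
Their result suggests studying \emph{multiple-choice programs}, whose variables are partitioned into groups by such equations.
On these programs RLT treats a whole group like a single variable, so that the rank is bounded in terms of the \emph{constraint graph}, which records the groups that occur together in a constraint.
We ask what the best such bound is, and whether the symmetry condition does more than supply the disjunctions.

For levels, the role of the constraint graph is understood.
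The level needed for exactness is controlled by the treewidth~\cite{BienstockO04,WainwrightJ04}, and parity constraints show that treewidth is also the obstacle for local consistency methods~\cite{AtseriasBD07}.
For rounds, one can bound the rank by fixing one variable at a time~\cite{CookD01,GoemansT01}, and Lipt\'ak and Tun\c{c}el~\cite{LiptakT03} studied how the rank of stable set relaxations behaves under clique sums and subdivisions.
We know of no earlier parameter that gives the worst-case rank exactly.

The situation is similar for graph isomorphism.
Feasibility of Tinhofer's linear relaxation~\cite{Tinhofer86} is characterized by counting homomorphisms from forests~\cite{Dvorak10,DellGR18}.
Its Sherali-Adams levels are tied to treewidth~\cite{AtseriasM13,GroheO15}, and Roberson and Seppelt~\cite{RobersonS24} found the graph classes that correspond to the Lasserre levels.
We are not aware of such a result for the Lov\'asz-Schrijver rounds.

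\paragraph{Contribution and outline.}
Section~\ref{sec_closures} introduces the RLT closure and the disjunctive closure of multiple-choice programs.

In Section~\ref{sec_pivot} we define the \emph{pivot depth} $\pd(F)$ of a graph $F$.
It resembles the $2$-treedepth $\td_2(F)$ of Huynh et al.~\cite{HuynhJMSW22}, where one alternates between adding a vertex and gluing graphs at single vertices.
Pivot depth also allows gluing at pairs of vertices, provided that the pair contains the vertex added last on each side.
We prove a duality theorem for this parameter and separate it from treewidth and from $2$-treedepth.

Section~\ref{sec_ranks} contains our main result, Theorem~\ref{thm_main}.
For every graph $F$ with an edge, the maximum rank of a multiple-choice program on $F$ is exactly $\pd(F)$ for RLT and exactly $\td_2(F)$ for the disjunctive closure.
Both numbers drop by exactly $2$ if all constraints are pairwise relations given by their convex hulls.
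The lower bounds use a group of up to $2^{\deg(v)}$ variables for vertex $v$.
As a consequence, there are constraint graphs on which one RLT round solves all programs of the latter kind, whereas the disjunctions need arbitrarily many rounds.

In Section~\ref{sec_iso} we characterize, for each pair of graphs and each $k$, whether $k$ rounds refute their isomorphism, with and without the semidefiniteness constraint.
We end with open problems in Section~\ref{sec_conclusions}.

\section{Closures of multiple-choice programs}
\label{sec_closures}

All our variables are binary, so that the two variants of RLT in~\cite{HofW25} coincide.
Let $P \subseteq [0,1]^N$ be convex and let $P_I \coloneqq \conv(P \cap \{0,1\}^N)$.
The \emph{RLT closure} $\RLT(P)$ consists of all $x \in P$ for which some symmetric matrix $y \in \R^{N \times N}$, with columns $y_{\star,j}$, satisfies
\begin{equation}
  y_{j,j} = x_j, \qquad y_{\star,j} \in x_j P, \qquad x - y_{\star,j} \in (1-x_j) P \qquad \forall j \in N.
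  \label{eq_rlt}
\end{equation}
Requiring in addition $y - xx\T \succeq 0$ defines $\RLT_+(P)$.
These are the operators $N$ and $N_+$ of~\cite{LovaszS91}.
We write $\RLT^k$ for the $k$-fold application of $\RLT$.
The \emph{$\RLT$-rank} of $P$ is the least $k \geq 0$ with $\RLT^k(P) = P_I$, and likewise for other operators.

\paragraph{Multiple-choice programs.}
Let $F = (V,E)$ be a graph; all graphs are finite and simple.
Each $v \in V$ has a finite nonempty domain $D_v$ and a group of variables $x_v = (x_{v,a})_{a \in D_v}$.
Let
\[
  \Delta \coloneqq \Big\{ x \geq 0 \Bigm| \sum_{a \in D_v} x_{v,a} = 1 ~~\forall v \in V \Big\}.
\]
The integer points of $\Delta$ are the \emph{assignments} $\omega \in \prod_v D_v$.
The \emph{scope} of an inequality is the set of vertices whose variables occur in it.
A \emph{program on $F$} is a polytope $P = \{ x \in \Delta \mid Ax \leq b \}$ such that the scope of each row of $Ax \leq b$ is a clique of $F$.
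It is \emph{tight} if there are relations $R_{uv} \subseteq D_u \times D_v$ such that
\[
  P = \big\{ x \in \Delta \bigm| (x_u,x_v) \in \conv\{ (e_a,e_b) \mid (a,b) \in R_{uv} \} ~~\forall uv \in E \big\},
\]
where $e_a$ and $e_b$ are unit vectors.
The condition for $uv$ says that $x_u$ and $x_v$ are the marginals of a probability distribution on $R_{uv}$.

\paragraph{Disjunctive closure.}
For convex $P \subseteq \Delta$, the disjunctions of the cardinality equations yield
\[
  \DP(P) \coloneqq \bigcap_{u \in V} \conv \Big( \bigcup_{a \in D_u} \{ x \in P \mid x_{u,a} = 1 \} \Big).
\]
By \emph{conditional points} in $P$ for $x \in \Delta$ we mean points $z^{u,a} \in P$ with $z^{u,a}_{u,a} = 1$, one for each $(u,a)$ with $x_{u,a} > 0$.
We read $x_{u,a} z^{u,a}$ as the zero vector if $x_{u,a} = 0$.
Thus $x \in \DP(P)$ holds if and only if there are conditional points with
\begin{equation}
  x = \sum_{a \in D_u} x_{u,a} z^{u,a} \qquad \forall u \in V.
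  \label{eq_average}
\end{equation}
The next lemma combines the characterization of~\cite[Sect.~3]{HofW25} with the domination argument of~\cite[Sect.~5]{HofW25}.
It shows in particular that $\RLT(P) \subseteq \DP(P)$.

\begin{lemma}
  \label{thm_conditional}
  Let $P \subseteq \Delta$ be convex and let $x \in \Delta$.
  Then $x \in \RLT(P)$ holds if and only if there are conditional points in $P$ for which the matrix
  \begin{equation}
    y_{(v,b),(u,a)} \coloneqq x_{u,a} \, z^{u,a}_{v,b}
    \label{eq_y}
  \end{equation}
  is symmetric.
  Such points satisfy~\eqref{eq_average}.
  Moreover, $x \in \RLT_+(P)$ holds if and only if they can be chosen such that, in addition, $y \succeq 0$.
\end{lemma}

\begin{proof}
  A solution of~\eqref{eq_rlt} yields such points by scaling the columns of $y$.
  Conversely, if~\eqref{eq_y} is symmetric then $\sum_a x_{u,a} z^{u,a}_{v,b} = x_{v,b} \sum_a z^{v,b}_{u,a} = x_{v,b}$, which is~\eqref{eq_average}.
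  Hence $x \in P$ and $x - y_{\star,(u,a)} = \sum_{a' \neq a} x_{u,a'} z^{u,a'} \in (1-x_{u,a})P$, so~\eqref{eq_rlt} holds.
  Finally, the indicator vector $\chi$ of a group satisfies $y\chi = x$ and $\chi\T x = 1$.
  Thus $y - xx\T = (I - x\chi\T)\, y\, (I - \chi x\T)$, and so $y - xx\T \succeq 0$ is equivalent to $y \succeq 0$.
  \qed
\end{proof}

\section{Pivot depth}
\label{sec_pivot}

A \emph{block} of a graph is a maximal connected subgraph without a cut vertex of its own; it is an isolated vertex, an edge or $2$-connected.
We write $W_t$ for the (possibly empty) bag of node $t$ in a tree decomposition.
The \emph{adhesion sets at $t$} are the sets $W_s \cap W_t$ for the neighbors $s$ of $t$.
Recall that every clique lies in a bag, and that for $v \notin W_t$ one adhesion set at $t$ meets all paths from $v$ to $W_t$.

\begin{definition}
  \label{def_pivot}
  A node $t$ of a tree decomposition of $F$ is \emph{pivoted over} a graph class $\mathcal{C}$ if there is a set $A_t \subseteq W_t$ with $|A_t| \leq 1$ such that
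  \begin{enumerate}[label=(\roman*)]
  \item the \emph{piece} $F[W_t \setminus A_t]$ belongs to $\mathcal{C}$, and
  \item every adhesion set at $t$ contains at most one vertex of the piece.
  \end{enumerate}
  The vertex in $A_t$, if any, is the \emph{pivot} of $t$.
  Let $\F_0$ consist of the graph without vertices.
  For $k \geq 1$, a \emph{$k$-decomposition} is a tree decomposition whose nodes are all pivoted over $\F_{k-1}$, and $\F_k$ is the class of graphs that have one.
  The \emph{pivot depth} $\pd(F)$ is the least $k$ with $F \in \F_k$.
\end{definition}

Thus adhesion sets have at most two vertices, and one with two vertices contains the pivots of both of its nodes.
For comparison, let $\B_0 \coloneqq \F_0$, and let $\B_k$ consist of the graphs in which every block $B$ has a vertex $u$ with $B - u \in \B_{k-1}$.
The least $k$ with $F \in \B_k$ is the \emph{$2$-treedepth} $\td_2(F)$~\cite{HuynhJMSW22}.
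Allowing clique sums along arbitrary edges instead leads to the $3$-treedepth of Rambaud~\cite{Rambaud25}.

\begin{lemma}
  \label{thm_basic}
  The following hold for all $k \geq 1$.
  \begin{enumerate}[label=(\roman*)]
  \item \label{thm_basic_minor}
    $\F_k$ is minor-closed.
    More precisely, after deletions and contractions, the images of the bags of a $k$-decomposition form a $k$-decomposition.
  \item \label{thm_basic_blocks}
    $\F_{k-1} \subseteq \F_k$, and a graph is in $\F_k$ if and only if all its blocks are.
  \item \label{thm_basic_small}
    $\F_1$ consists of the edgeless graphs and $\F_2$ of the forests.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \ref{thm_basic_minor}:
  We use induction on $k$ and replace each $A_t$ by its image.
  Deletions only shrink pieces and adhesion sets.
  Now contract an edge $vw$.
  Since $v$ and $w$ share a bag, we obtain a tree decomposition whose adhesion sets are the images of the old ones, so condition~(ii) of Definition~\ref{def_pivot} persists.
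  The new piece at $t$ is clearly a minor of the old one, unless one end, say $v$, is in the piece while $w \notin W_t$.
  In that case all neighbors of $w$ in $W_t$ lie in one adhesion set.
  Hence $v$ is the only neighbor of $w$ in the piece, and the piece does not change.

  \ref{thm_basic_blocks}:
  For the inclusion use a single bag without pivot.
  If two graphs share at most one vertex, we join their decomposition trees by an edge, between bags containing that vertex if there is one.
  The converse follows from~\ref{thm_basic_minor}.

  \ref{thm_basic_small}:
  Since cliques lie in bags, induction gives $\pd(K_n) = n$.
  Now apply~\ref{thm_basic_minor} and~\ref{thm_basic_blocks}.
  \qed
\end{proof}

Fix $k \geq 2$.
We call a pair $\{u,v\}$ of distinct vertices \emph{exposed} in a graph if it is a bag of some $k$-decomposition.

\begin{lemma}
  \label{thm_gluing}
  Let $J$ be a graph with a vertex $u$ such that $J - u \in \F_{k-1}$.
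  Let $K_1,\dotsc,K_m$ be graphs that are disjoint outside $J$, where $K_i$ meets $J$ in a pair $\{u,w_i\}$ that is exposed in $K_i$.
  Then $J \cup K_1 \cup \dotsb \cup K_m$ belongs to $\F_k$, and $\{u,v\}$ is exposed in it for every vertex $v$ of $J - u$.
\end{lemma}

\begin{proof}
  Create a node with bag $V(J)$ and pivot $u$.
  Join it to the node with bag $\{u,w_i\}$ in the decomposition of each $K_i$ and, for each $v$, to a new leaf with bag $\{u,v\}$.
  The new central node is pivoted, and so is every node whose bag has two vertices.
  The only edge that the union may add to $K_i$ is $uw_i$.
  Any other node of the decomposition of $K_i$ whose bag contains $u$ and $w_i$ has both in an adhesion set.
  So one of them is its pivot, and its piece is unchanged.
  \qed
\end{proof}

We now show that large pivot depth has a witness, in the spirit of the havens that witness large treewidth~\cite{SeymourT93}.
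For a vertex set $W$, call two edges equivalent if they are linked by a sequence of edges in which consecutive ones share an end outside $W$.
The equivalence classes are the \emph{$W$-bridges}.

\begin{theorem}
  \label{thm_duality}
  Let $k \geq 2$ and let $B \notin \F_k$ be $2$-connected.
  Then there are nonempty sets $L_u \subseteq E(B)$ for $u \in V(B)$ such that
  \begin{enumerate}[label=(\roman*)]
  \item $L_u$ is a union of edge sets of blocks of $B - u$ that are not in $\F_{k-1}$, and
  \item $L_u$ and $L_v$ meet the same $\{u,v\}$-bridges of $B$ for all $u \neq v$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  A \emph{$\{u,v\}$-flap} is a graph $B[C \cup \{u,v\}]$, where $C$ is the vertex set of a component of $B - u - v$.
  Up to the possible edge $uv$, which is a bridge by itself, the edge sets of the flaps are the $\{u,v\}$-bridges.
  Call a $\{u,v\}$-flap \emph{good} if $\{u,v\}$ is exposed in it, and \emph{bad} otherwise.
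  Since $B \notin \F_k$, Lemma~\ref{thm_gluing} with $J = B[\{u,v\}]$ shows that
  \begin{equation}
    \text{every pair of vertices has a bad flap.}
    \label{eq_bad_flap}
  \end{equation}
  Fix $u$.
  The graph $B - u$ is connected.
  For every $v \neq u$, each block $Q$ of $B-u$ lies in exactly one $\{u,v\}$-flap, because $Q - v$ is nonempty and connected.
  Call $Q$ \emph{cleared} if $Q \in \F_{k-1}$ or if, for some $w \in V(Q)$, the $\{u,w\}$-flap containing $Q$ is good.
  We claim that a $\{u,v\}$-flap $K = B[C \cup \{u,v\}]$ is good if and only if all blocks of $B - u$ in $K$ are cleared.

  \medskip

  First let $K$ be good and let $Q$ be a block of $B-u$ in $K$.
  If $v \in V(Q)$ then $Q$ is cleared.
  Otherwise take a shortest path from $v$ to $Q$ in the connected graph $K - u$, and let $w$ be its last vertex.
  By maximality of blocks, $w$ separates $v$ from $Q - w$ in $B - u$.
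  Hence the $\{u,w\}$-flap $K'$ containing $Q$ is a subgraph of $K$ that meets the path only in $w$.
  Contracting the path into $w$ and deleting everything else outside $K'$ turns $K$ into $K'$ and the bag $\{u,v\}$ into $\{u,w\}$.
  By Lemma~\ref{thm_basic}~\ref{thm_basic_minor}, $K'$ is good, so $Q$ is cleared.

  \medskip

  We prove the converse for all $v$ simultaneously, by induction on $|V(K)|$.
  Since $C$ is connected, all edges from $v$ to $C$ lie in one block $Q$ of $B - u$.
  For $w \in V(Q) \setminus \{v\}$, call the $\{u,w\}$-flaps that do not contain $Q$ \emph{outer}.
  Outer flaps are subgraphs of $K - v$, so they are good by induction.
  Every component of $B[C \setminus V(Q)]$ has exactly one neighbor in $Q$, which is not $v$.
  Hence $K$ is the union of $B[V(Q) \cup \{u\}]$ and the outer flaps, and these flaps are disjoint outside $V(Q) \cup \{u\}$.
  If $Q \in \F_{k-1}$ then $K$ is good by Lemma~\ref{thm_gluing}.
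  Otherwise, as $Q$ is cleared, the $\{u,w\}$-flap containing $Q$ is good for some $w \in V(Q)$.
  If $w \neq v$ then all $\{u,w\}$-flaps are good, contrary to~\eqref{eq_bad_flap}.
  So $w = v$, and this flap is $K$.
  This proves the claim.

  \medskip

  Let $L_u$ be the set of edges in the blocks of $B - u$ that are not cleared.
  By the claim, $L_u$ meets precisely the bad $\{u,v\}$-flaps, and it does not contain $uv$.
  This description is symmetric in $u$ and $v$, and $L_u \neq \emptyset$ follows from~\eqref{eq_bad_flap}.
  \qed
\end{proof}

To compare the parameters, let $O_0 \coloneqq K_2$.
Obtain $O_{j+1}$ from a triangle by identifying each of its edges with an outer edge of a separate copy of $O_j$.
These graphs are outerplanar and thus have treewidth at most $2$.
By $\square$ we denote the Cartesian product.
A \emph{ladder} is a graph $T \,\square\, K_2$ where $T$ is a path, and its \emph{rungs} are the copies of $K_2$.

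\begin{proposition}
  \label{thm_comparison}
  Every graph $F$ satisfies $\tw(F) + 1 \leq \pd(F) \leq \td_2(F)$. Moreover:
  \begin{enumerate}[label=(\roman*)]
  \item \label{thm_comparison_outerplanar}
    $\pd(O_j) \geq j + 2$ for all $j \geq 0$.
  \item \label{thm_comparison_ladder}
    $\pd(T \,\square\, K_2) \leq 3$ for every tree $T$, whereas a ladder with at least $2^j$ rungs has $2$-treedepth at least $j+2$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  By induction, each piece of a $k$-decomposition has a tree decomposition with bags of size at most $k-1$.
  After adding the pivot to these bags, each adhesion set lies in one of them, so the decompositions can be joined.
  This gives $\tw(F) + 1 \leq \pd(F)$.
  For $\pd(F) \leq \td_2(F)$, use the blocks as bags.

  \ref{thm_comparison_outerplanar}:
  In a $k$-decomposition of $O_{j+1}$, some bag $W_t$ contains the central triangle.
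  No vertex lies in all three copies of $O_j$, so some copy $J$ avoids $A_t$.
  Then $J$ has two vertices in $W_t$ but at most one in each adhesion set at $t$.
  Since $J$ is an edge or $2$-connected, it lies in the piece of $t$.
  Thus $\pd(O_j) \leq k-1$.

  \ref{thm_comparison_ladder}:
  Let $t'$ and $t''$ be the two copies of $t \in V(T)$.
  Use a bag $\{t',t''\}$ for each $t$.
  For each edge $st$ of $T$, connect $\{s',s''\}$ to $\{t',t''\}$ through the bag $\{s',s'',t'\}$ with pivot $s''$, followed by the bag $\{s'',t',t''\}$ with pivot $t'$.
  All pieces have at most two vertices and are thus forests.
  The bound for ladders (cf.~\cite{HuynhJMSW22}) follows by induction on $j$, since deleting a vertex leaves a block that is a ladder with at least $2^{j-1}$ rungs.
  \qed
\end{proof}

\section{Worst-case ranks}
\label{sec_ranks}

\begin{theorem}
  \label{thm_main}
  Let $F$ be a graph with at least one edge.
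  \begin{enumerate}[label=(\roman*)]
  \item The maximum $\RLT$-rank is $\pd(F)$ among all programs on $F$, and $\pd(F) - 2$ among the tight ones.
  \item The maximum $\DP$-rank is $\td_2(F)$ among all programs on $F$, and $\td_2(F) - 2$ among the tight ones.
  \end{enumerate}
  All four maxima are attained by programs with $P_I = \emptyset$ and $|D_v| \leq 2^{\deg(v)}$ for all $v \in V$.
\end{theorem}

We begin with the upper bounds.
They use the junction tree principle~\cite{Vorobev62,WainwrightJ04}: distributions on the assignments of the bags of a tree decomposition that agree on all adhesion sets are the marginals of one joint distribution.

\begin{proposition}
  \label{thm_upper}
  Let $F$ have at least one edge.
  Every program $P$ on $F$ has $\RLT$-rank at most $\pd(F)$ and $\DP$-rank at most $\td_2(F)$.
  If $P$ is tight, both bounds can be decreased by $2$.
\end{proposition}

\begin{proof}
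  Let $\sigma \coloneqq 0$ in the general case and $\sigma \coloneqq 2$ in the tight case, in which we regard the relations $R_{uv}$ as the constraints.
  We prove the following by induction on $k \geq \sigma$.
  \begin{quote}
    Let $U,W \subseteq V$ be disjoint with $F[W] \in \F_k$, and let $x \in \RLT^{k-\sigma}(P)$ be integral on $U$, where it encodes the assignment $\alpha$.
    Then there is a random assignment $\omega$ of $W$ with marginals $(x_v)_{v \in W}$ such that $(\alpha,\omega)$ always satisfies all constraints with scope in $U \cup W$.
  \end{quote}
  For $U = \emptyset$ and $W = V$ this yields $x \in P_I$.

  If $k = \sigma = 0$ then $W = \emptyset$, and the statement follows from $x \in P$.
  If $k = \sigma = 2$ then $F[W]$ is a forest.
  Each of its edges $uv$ carries a distribution on $R_{uv}$ with marginals $x_u$ and $x_v$, and we join these by the junction tree principle.
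  Relations of edges $uv$ with $u \in U$ are satisfied too, since $x \in P$ implies $(\alpha_u,b) \in R_{uv}$ whenever $x_{v,b} > 0$.

  Now let $k > \sigma$.
  Take a $k$-decomposition of $F[W]$ and conditional points in $\RLT^{k-1-\sigma}(P)$ as in Lemma~\ref{thm_conditional}.
  By~\eqref{eq_average} these points agree with $x$ on $U$.
  We define a distribution $\mu_t$ on the assignments of each bag $W_t$.
  If $t$ has no pivot, we apply the induction hypothesis to $x$, $U$ and $W_t$.
  If $t$ has pivot $p$, we draw the value $a$ of $p$ according to $x_p$, and then apply the induction hypothesis to $z^{p,a}$, $U \cup \{p\}$ and $W_t \setminus \{p\}$.

  By~\eqref{eq_average}, every $v \in W_t$ has marginal $x_v$ under $\mu_t$.
  Moreover, the pivot $p$ and another vertex $v$ take the values $a$ and $b$ with probability $y_{(v,b),(p,a)}$.
  An adhesion set $W_s \cap W_t$ with two vertices contains the pivots of both $s$ and $t$.
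  Since $y$ is symmetric, $\mu_s$ and $\mu_t$ agree on it.
  The junction tree principle thus yields $\omega$.
  For every constraint with scope in $U \cup W$, the part of the scope in $W$ is a clique and lies in a bag, so the constraint is satisfied.

  For $\DP$ and $\B_k$ we use the blocks of $F[W]$ as bags.
  Adhesion sets then have at most one vertex, and the argument only needs~\eqref{eq_average}.
  \qed
\end{proof}

\paragraph{Parity programs.}
As in~\cite{AtseriasBD07}, the lower bounds use Tseitin's parity constraints~\cite{Tseitin68}.
Let $F$ be connected with at least one edge, and let $\delta(v)$ be the set of edges at $v$.
Fix $\gamma \in \GF^V$ with $\sum_v \gamma_v = 1$, and let
\[
  D_v \coloneqq \Big\{ a \in \GF^{\delta(v) \cup \{*\}} \Bigm| \sum_{e \in \delta(v)} a_e = \gamma_v \Big\}.
\]
The \emph{spare bit} $a_*$ occurs in no condition.
An assignment $\omega$ \emph{violates} the edge $e = uv$ if $\omega_{u,e} \neq \omega_{v,e}$.
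Summing over all vertices shows that every assignment violates an odd number of edges.
Hence the following two programs have no integer points:
\begin{itemize}
\item $\Ptight$ is the tight program with $R_{uv} = \{ (a,b) \mid a_{uv} = b_{uv} \}$.
  It requires that, for each edge $uv$, the bit of $uv$ has the same distribution under $x_u$ and $x_v$.
\item $\Ploose$ consists of all $x \in \Delta$ with $x_{u,a} + x_{v,b} \leq \frac32$ whenever $uv \in E$ and $a_{uv} \neq b_{uv}$.
\end{itemize}
For $L \subseteq E$, the assignments that violate only edges of $L$ form an affine space $\Omega_L$ over $\GF$, possibly empty.
If it is nonempty, let $\mu_L$ be the uniform distribution on it.

\begin{lemma}
  \label{thm_bridges}
  If $L \neq \emptyset$ then $\Omega_L \neq \emptyset$.
  If nonempty sets $L,L' \subseteq E$ meet the same $W$-bridges of $F$, then $\mu_L$ and $\mu_{L'}$ have the same marginal on $W$.
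\end{lemma}

\begin{proof}
  Let two edges $e,e'$ share an end $w \notin W$.
  Flipping $\omega_{w,e}$ and $\omega_{w,e'}$ keeps $\omega_w$ in $D_w$ and changes the violation status of exactly $e$ and $e'$.
  By repeating this, we can change the status of any two edges of a $W$-bridge without changing $\omega$ on $W$.
  Hence, for $\omega \in \Omega_L$, we can remove the violations outside $L'$ one by one, and vice versa.
  So $\Omega_L$ and $\Omega_{L'}$ have the same projection onto $W$, and uniform distributions on affine spaces project to uniform distributions.
  The same argument for $W = \emptyset$, where $E$ is the only bridge, turns any assignment into one in $\Omega_L$.
  \qed
\end{proof}

\begin{proposition}
  \label{thm_lower}
  Let $k \geq 1$ and let $F \notin \F_k$ be connected.
  Then $\RLT^k(\Ploose) \neq \emptyset$, and $\RLT^{k-2}(\Ptight) \neq \emptyset$ if $k \geq 2$.
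  The same holds with $\DP$ and $\B_k$ in place of $\RLT$ and $\F_k$.
\end{proposition}

\begin{proof}
  Call $(U,L)$ \emph{$k$-admissible} if $U \subseteq V$ and $L = E(B_1) \cup \dotsb \cup E(B_m)$ for some $m \geq 1$, where each $B_i \notin \F_k$ is a subgraph of $F - U$ that is an edge or $2$-connected.
  For an assignment $\alpha$ of $U$ that has positive probability under $\mu_L$, define $x(U,L,\alpha) \in \Delta$ by
  \[
    x(U,L,\alpha)_{v,b} \coloneqq \mu_L( \omega_v = b \mid \omega_U = \alpha ).
  \]
  We show by induction on $k$ that, for $k$-admissible $(U,L)$, the point $x = x(U,L,\alpha)$ lies in $\RLT^k(\Ploose)$ and, if $k \geq 2$, in $\RLT^{k-2}(\Ptight)$.
  This suffices, because $(\emptyset,E(B))$ is $k$-admissible for some block $B$ of $F$.

  \medskip

  For $\Ploose$ the induction starts at $k = 1$.
  Let $z^{u,a}$ be the vector of marginals of $\mu_L$ conditioned on $\omega_U = \alpha$ and $\omega_u = a$.
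  Then~\eqref{eq_y} is symmetric.
  To see that $z^{u,a} \in \Ploose$, consider an edge.
  If it has an end outside $U \cup \{u\}$, then all coordinates of that group are at most $\frac12$ because of the spare bit.
  Otherwise both of its groups are integral.
  The edge then has an end in $U$, so it is not in $L$ and is not violated.
  In both cases its inequalities hold.

  For $\Ptight$ the induction starts at $k = 2$.
  Edges outside $L$ are never violated, so their constraints hold.
  An edge $e = uv \in L$ lies in a $2$-connected $B_i$, which has a second edge $e'$ at $u$.
  Flipping $\omega_{u,e}$ and $\omega_{u,e'}$ preserves $\Omega_L$ and $\omega_U$.
  Hence the bit of $e$ is uniformly distributed under $x_u$, and likewise under $x_v$.

  \medskip

  In the induction step we have $k \geq 2$, so all $B_i$ are $2$-connected.
  For $u \in V(B_i)$ let $L^i_u$ be the set from Theorem~\ref{thm_duality} for $B_i$, and for all other $u \in V$ let $L^i_u \coloneqq E(B_i)$.
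  With $L_u \coloneqq \bigcup_i L^i_u$, the pair $(U \cup \{u\}, L_u)$ is $(k-1)$-admissible.
  For all $u,v \in V$ we claim:
  \begin{enumerate}[label=(\alph*)]
  \item \label{enum_single} $\mu_{L_u}$ and $\mu_L$ have the same marginal on $U \cup \{v\}$.
  \item \label{enum_pair} $\mu_{L_u}$ and $\mu_{L_v}$ have the same marginal on $U \cup \{u,v\}$.
  \end{enumerate}
  By Lemma~\ref{thm_bridges} it suffices to compare the bridges that are met, and we may do so for each $i$ separately.
  If a set $W$ contains at most one vertex of $B_i$, then $E(B_i)$ lies in a single $W$-bridge of $F$, which each of its nonempty subsets meets.
  This settles~\ref{enum_single}, and also~\ref{enum_pair} unless $u$ and $v$ are distinct vertices of $B_i$.
  In that case $L^i_u$ and $L^i_v$ meet the same $\{u,v\}$-bridges of $B_i$ by Theorem~\ref{thm_duality}, and each of these lies in one $(U \cup \{u,v\})$-bridge of $F$.

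  For $x_{u,a} > 0$ let $z^{u,a}$ be the vector of marginals of $\mu_{L_u}$ conditioned on $\omega_U = \alpha$ and $\omega_u = a$.
  This event has positive probability by~\ref{enum_single}.
  By induction, $z^{u,a}$ lies in the closure of the preceding round.
  Again by~\ref{enum_single},
  \[
    x_{u,a} \, z^{u,a}_{v,b} = \mu_{L_u}( \omega_u = a,~ \omega_v = b \mid \omega_U = \alpha ),
  \]
  which is symmetric in $(u,a)$ and $(v,b)$ by~\ref{enum_pair}.
  Lemma~\ref{thm_conditional} completes the step.

  \medskip

  For $\DP$ we define admissibility with $\B_k$.
  The base cases carry over, since $\B_1 = \F_1$, $\B_2 = \F_2$ and $\RLT(P) \subseteq \DP(P)$.
  In the step, $B_i \notin \B_k$ implies for each $u \in V(B_i)$ that $B_i - u$ has a block outside $\B_{k-1}$.
  We take its edge set as $L^i_u$.
  Then~\ref{enum_single} still holds, and it yields~\eqref{eq_average}.
  \qed
\end{proof}

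\begin{proof}[of Theorem~\ref{thm_main}]
  The upper bounds are Proposition~\ref{thm_upper}.
  For the lower bounds, place a parity program on a component of $F$ on which the parameter is maximal.
  Give all other vertices one-element domains and no constraints.
  Now apply Proposition~\ref{thm_lower} with $k = \pd(F) - 1$ or $k = \td_2(F) - 1$, respectively.
  If $k = 1$, the lower bound for tight programs is trivial.
  \qed
\end{proof}

In particular, the worst-case $\RLT$-rank is minor-monotone.
By Proposition~\ref{thm_comparison} it is unbounded on graphs of treewidth $2$.
On ladders, one RLT round solves every tight program, while the disjunctive closure needs $j$ rounds in the worst case once there are $2^j$ rungs.
For one round the answer is explicit.

\begin{corollary}
  $\RLT(P) = P_I$ holds for all tight programs $P$ on $F$ if and only if $F$ has neither $K_4$ nor the six-vertex graph $O_2$ as a minor.
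\end{corollary}

\begin{proof}
  Edgeless graphs are trivial, and otherwise the first property means $\pd(F) \leq 3$.
  Both $K_4$ and $O_2$ have pivot depth at least $4$.
  Kotlov~\cite{Kotlov00} proved that every graph without these two minors is a minor of $T \,\square\, K_2$ for some tree $T$, so Proposition~\ref{thm_comparison}~\ref{thm_comparison_ladder} applies.
  \qed
\end{proof}

\begin{remark}
  The upper bound $\pd(F)$ applies to every binary program, where $F$ joins two variables if they share a constraint.
  Indeed, turn each variable into the group $(x_j,1-x_j)$.
  Scaling the vectors $y_{\star,j}$ and $x - y_{\star,j}$ of~\eqref{eq_rlt} then gives conditional points as in Lemma~\ref{thm_conditional}.
\end{remark}

Theorem~\ref{thm_main} depends on the domination result of~\cite{HofW25}.
It has no analogue for the lift-and-project closure $\LandP(P) \coloneqq \bigcap_{j} \conv\{ x \in P \mid x_j \in \{0,1\} \}$.

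\begin{proposition}
  Tight programs on the triangle have unbounded $\LandP$-rank.
\end{proposition}

\begin{proof}
  Let $M = 5r$ and $D_v = \{0,1\} \times \{1,\dotsc,M\}$, and call the first entry of a value its \emph{type}.
  Forbid that both ends of an edge have type $1$.
  If $s_v$ denotes the mass of $x_v$ on type $1$, then $P$ is given by $s_u + s_v \leq 1$ for all $u \neq v$, and $\sum_v s_v \leq 1$ is valid for $P_I$.
  Let $\bar{x}$ have entries $\frac{2}{5M}$ on type $1$ and $\frac{3}{5M}$ on type $0$, so that $\bar{x} \notin P_I$.

  We show for $j = r, r-1,\dotsc,0$ that every $x \in \Delta$ with $(1 - \frac{j}{M})\, x \leq \bar{x}$ lies in $\LandP^{r-j}(P)$.
  Any such $x$ has $s_v \leq \frac12$ for all $v$, which settles $j = r$.
  For $j < r$ consider a coordinate $\varepsilon \coloneqq x_{u,a} \leq \frac{1}{M-j} \leq \frac12$.
  Define $z \in P_I$ by $z_u = e_a$ and, for $v \neq u$, by conditioning $x_v$ on type $0$.
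  Then $x' \coloneqq (x - \varepsilon z)/(1-\varepsilon)$ lies in $\Delta$ and satisfies $x'_{u,a} = 0$ and $(1 - \frac{j+1}{M})\, x' \leq \bar{x}$.
  Hence $x$ is a convex combination of $z, x' \in \LandP^{r-j-1}(P)$, as required.
  For $j = 0$ we obtain $\bar{x} \in \LandP^r(P)$.
  \qed
\end{proof}

\section{Graph isomorphism}
\label{sec_iso}

Theorem~\ref{thm_main} concerns the worst program on a graph.
For graph isomorphism, pivot depth describes the effect of RLT on every single instance.
Let $G$ and $H$ be graphs on disjoint vertex sets of the same positive size, with adjacency matrices $A^G$ and $A^H$.
Their isomorphisms are the integer points of
\[
  \Iso(G,H) \coloneqq \big\{ x \in \R^{V(G) \times V(H)} \bigm| x \text{ is doubly stochastic},~ A^G x = x A^H \big\}.
\]
We abbreviate this polytope by $\Iso$ and apply Lemma~\ref{thm_conditional} with the rows of $x$ as groups.

For the semidefinite operator we need larger classes.
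Let $\F_2^+$ be the class of forests.
For $k \geq 3$, let $\F^+_k$ consist of the graphs with a tree decomposition in which all adhesion sets have at most two vertices and every node with more than three vertices in its bag is pivoted over $\F^+_{k-1}$.
Lemma~\ref{thm_basic}~\ref{thm_basic_minor},~\ref{thm_basic_blocks} and Lemma~\ref{thm_gluing} hold for these decompositions with the same proofs, because no existing bag or adhesion set grows there.
Let $\hom(F,G)$ denote the number of homomorphisms from $F$ to $G$.

\begin{theorem}
  \label{thm_iso}
  Let $k \geq 0$.
  \begin{enumerate}[label=(\roman*)]
  \item $\RLT^k(\Iso(G,H)) \neq \emptyset$ holds if and only if $\hom(F,G) = \hom(F,H)$ for all graphs $F$ with $\pd(F) \leq k+2$.
  \item $\RLT_+^k(\Iso(G,H)) \neq \emptyset$ holds if and only if $\hom(F,G) = \hom(F,H)$ for all $F \in \F^+_{k+2}$.
  \end{enumerate}
\end{theorem}

The case $k = 0$ is known~\cite{Tinhofer86,Dvorak10,DellGR18}.
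For $k = 1$, part~(i) is closely related to~\cite{GroheO15,ZhangGDYHW24}, and part~(ii) is essentially contained in~\cite{MancinskaRV20,RobersonS24}.
What is new is the treatment of arbitrarily many rounds.
We use the established method of translating gluing operations into operations on homomorphism counts, and the link between semidefiniteness and matrix products from~\cite{MancinskaRV20}.

A \emph{vertex function} is a real function on $V(G) \cup V(H)$.
It is \emph{balanced} if its sums over $V(G)$ and $V(H)$ are equal.
A \emph{pair function} $m$ is a real function on $V(G)^2 \cup V(H)^2$, that is, a pair of matrices $(m^G,m^H)$.
An example is $A = (A^G,A^H)$.
Let each vertex $w$ of a graph $F$ carry a vertex function $f_w$ as its \emph{weight}.
The \emph{count of $F$ rooted at $u$} is the vertex function
\[
  g \mapsto \sum_{\varphi \colon \varphi(u) = g} ~ \prod_{w \in V(F)} f_w(\varphi(w)),
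\]
where $\varphi$ ranges over the homomorphisms from $F$ to the graph, $G$ or $H$, that contains $g$.
Prescribing the images of two roots defines a pair function in the same way.
For $x \in \Iso$, a vertex function $f$ is \emph{$x$-compatible} if $x_{g,h} > 0$ implies $f(g) = f(h)$.
Such functions are balanced, since $x$ is doubly stochastic.

\begin{lemma}
  \label{thm_iso_necessary}
  If $x \in \RLT^k(\Iso)$ and $F \in \F_{k+2}$ has $x$-compatible weights, then its count rooted at any vertex is $x$-compatible.
  The same holds for $\RLT_+$ and $\F^+_{k+2}$.
\end{lemma}

\begin{proof}
  Let $k = 0$, and write $f^G$ and $f^H$ for the two parts of a vertex function $f$.
  It is $x$-compatible if and only if $f^G = x f^H$ and $f^H = x\T f^G$.
  Necessity is clear, and the two equations imply
  \[
    \sum_{g,h} x_{g,h} \big(f(g) - f(h)\big)^2 = \|f^G\|^2 + \|f^H\|^2 - 2 (f^G)\T x f^H = 0.
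  \]
  Due to $A^G x = x A^H$, multiplication with $A$ therefore preserves compatibility, as do entrywise products.
  These operations generate the counts of rooted trees.
  Each further component of a forest contributes a factor that is the same for $G$ and $H$, by balancedness.

  \medskip

  Let $k \geq 1$, and take conditional points $z^{g,h} \in \RLT^{k-1}(\Iso)$ and $y$ as in Lemma~\ref{thm_conditional}.
  Call a pair function $m$ \emph{compatible} if $y_{(g,h),(g',h')} > 0$ implies $m(g,g') = m(h,h')$.
  Equivalently, whenever $x_{g,h} > 0$, the rows $m(g,\cdot)$ and $m(h,\cdot)$ together form a $z^{g,h}$-compatible vertex function.
  Since $y$ is symmetric, transposition preserves compatibility.
  Hence summing over either argument gives an $x$-compatible function.
  By~\eqref{eq_average}, every $x$-compatible function is $z^{g,h}$-compatible.
  Moreover, $A$ is compatible: the indicator function of $\{g,h\}$ is $z^{g,h}$-compatible because $z^{g,h}_{g,h} = 1$, and we may multiply it with $A$.

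  Let $u$ be the root of $F$, and root a $(k+2)$-decomposition at a bag containing $u$.
  Let $S_t$ be the adhesion set between $t$ and its parent, and let $S_t \coloneqq \{u\}$ at the root node.
  Assign each weight to one bag containing its vertex.
  Working upwards, define a function $m_t$ of the images of $S_t$ as follows.
  Sum, over all homomorphisms of $F[W_t]$ with these images, the product of the weights assigned to $t$ and of the functions $m_s$ of the children $s$.
  At the root node this is the desired count.
  We show that every $m_t$ is compatible, which for $S_t = \emptyset$ means that its values for $G$ and $H$ agree.

  If $t$ has no pivot, then all functions involved have at most one argument, and we apply the induction hypothesis to $x \in \RLT^{k-1}(\Iso)$ and the piece.
  Let $t$ have pivot $p$.
  Fix the image of $p$ to $g$ in $G$ and to $h$ in $H$, where $x_{g,h} > 0$.
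  Each weight, each $m_s$ and each adjacency condition for an edge at $p$ now becomes either a factor that is equal for $G$ and $H$, or a $z^{g,h}$-compatible weight on one vertex of the piece.
  We apply the induction hypothesis to $z^{g,h}$ and the piece.
  It shows that the sum is compatible as a function of the image of $p$, and also as a function of the images of $p$ and any one vertex of the piece.
  Since $S_t$ has at most one vertex in the piece, $m_t$ arises from such a function by summing out arguments.

  \medskip

  For $\RLT_+$ it remains to treat nodes that are not pivoted, whose bags have three vertices.
  Summing out one vertex outside $S_t$ gives the entrywise product of a compatible pair function with a matrix product of two such functions.
  So it suffices to show that matrix products preserve compatibility.
  Write $y$ as the Gram matrix of vectors $\xi_{g,h}$.
  Since the conditional points are doubly stochastic, distinct vectors in one row or column of $\xi$ are orthogonal, and
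  \[
    \sum_{h'} y_{(g,h'),(g',h)} = \|\xi_{g',h}\|^2, \qquad \sum_{g'} y_{(g,h'),(g',h)} = \|\xi_{g,h'}\|^2 .
  \]
  For all $g$ and $h$ we obtain
  \[
    \Big\| \sum_{g'} m(g,g')\, \xi_{g',h} - \sum_{h'} \xi_{g,h'}\, m(h',h) \Big\|^2
    = \sum_{g',h'} y_{(g,h'),(g',h)} \big( m(g,g') - m(h',h) \big)^2 .
  \]
  Hence $m$ is compatible if and only if $m^G \xi = \xi\, m^H$, and this equation is preserved by matrix products.
  \qed
\end{proof}

For the converse, an \emph{algebra} is a linear space of functions on a finite set that contains the constants and is closed under entrywise products.
It consists of the functions that are constant on the \emph{classes} of some partition.
An algebra $\A$ of vertex functions is \emph{$k$-stable} if its members are balanced and it contains the rooted counts of all $F \in \F_{k+2}$ with weights in $\A$.
Each class $C$ then has the same number $n_C$ of vertices in $G$ and in $H$.
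Let $x^{\A}$ be the doubly stochastic matrix with $x^{\A}_{g,h} = 1/n_C$ if $g$ and $h$ lie in the same class $C$, and $x^{\A}_{g,h} = 0$ otherwise.

\begin{lemma}
  \label{thm_iso_sufficient}
  If $\A$ is $k$-stable then $x^{\A} \in \RLT^k(\Iso)$.
  The same holds for $\RLT_+$ if stability is defined with $\F^+_{k+2}$.
\end{lemma}

\begin{proof}
  Write $x = x^{\A}$ and let $k = 0$.
  Taking $F = K_2$ shows that all vertices of a class $C$ have the same number $d(C,C')$ of neighbors in a class $C'$.
  For $g \in C$ and $h \in C'$ we have $(A^G x)_{g,h} = d(C,C')/n_{C'}$ and $(x A^H)_{g,h} = d(C',C)/n_C$.
  These agree by double counting in $G$.

  \medskip

  Let $k \geq 1$; exposed pairs now refer to $(k+2)$-decompositions.
  Let $\M$ be the span of two kinds of pair functions: the counts of graphs with weights in $\A$ that are rooted at an exposed pair, and the diagonal matrices $\diag(f)$ with $f \in \A$.
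  We need three properties.
  \begin{enumerate}[label=(\alph*)]
  \item \label{enum_algebra}
    $\M$ is an algebra, is closed under transposition, and contains $(g,g') \mapsto f(g)$ for all $f \in \A$.
  \item \label{enum_rows}
    The vector of row sums of each $m \in \M$ belongs to $\A$.
  \item \label{enum_closed}
    If $J \in \F_{k+1}$, $v \in V(J)$ and $m_w \in \M$ for all $w \in V(J)$, then $\M$ contains
    \[
      (g,g') \mapsto \sum_{\varphi \colon \varphi(v) = g'} ~ \prod_{w \in V(J)} m_w(g,\varphi(w)),
    \]
    where $\varphi$ ranges over the homomorphisms from $J$ to the graph containing $g$.
  \end{enumerate}
  In~\ref{enum_algebra} only the products need an argument.
  The product of two counts is the count of the graph obtained by gluing at the roots, which stay exposed by Lemma~\ref{thm_gluing}.
  For a product with $\diag(f)$, consider the diagonal of the count of a graph $K$ with exposed roots $u,v$.
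  It is zero if $uv \in E(K)$.
  Otherwise it is a rooted count of the graph obtained by adding and contracting the edge $uv$.
  That graph is in $\F_{k+2}$ by Lemmas~\ref{thm_gluing} and~\ref{thm_basic}, so the diagonal lies in $\A$.
  Property~\ref{enum_rows} follows from the stability of $\A$.

  In~\ref{enum_closed} we may assume by linearity that each $m_w$ is one of the spanning functions.
  Let $S$ be the set of those $w$ for which $m_w$ is of the diagonal kind; these vertices must be mapped to $g$.
  If $S$ contains both ends of an edge, the function is zero.
  Otherwise identify $S$ to a single vertex $u$, or add an isolated vertex $u$ if $S = \emptyset$.
  For each $w \notin S$, attach the graph that defines $m_w$ with its roots at $u$ and $w$, multiplying the weights of identified vertices.
  Lemma~\ref{thm_gluing} applies because $J - S \in \F_{k+1}$.
  If $v \notin S$, our function is the count of the resulting graph rooted at the exposed pair $u,v$.
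  If $v \in S$, it is $\diag(f)$, where $f \in \A$ is the count rooted at $u$.

  \medskip

  For $x_{g,h} > 0$ let $\A^{g,h}$ consist of the vertex functions formed by the rows $m(g,\cdot)$ and $m(h,\cdot)$ for $m \in \M$.
  By~\ref{enum_algebra}--\ref{enum_closed}, this is a $(k-1)$-stable algebra.
  Since $\M$ contains the identity matrix, $\{g,h\}$ is one of the classes of $\A^{g,h}$.
  By induction, the points $z^{g,h} \coloneqq x^{\A^{g,h}}$ are thus conditional points in $\RLT^{k-1}(\Iso)$.

  Consider a class $\Gamma$ of $\M$.
  By~\ref{enum_algebra}, the first entries of its pairs lie in one class $C$ of $\A$.
  By~\ref{enum_rows}, each vertex of $C$ is the first entry of the same number $d$ of them.
  So $\Gamma$ has $n_\Gamma \coloneqq n_C\, d$ pairs in each of $G$ and $H$, and
  \begin{equation}
    x_{g,h}\, z^{g,h}_{g',h'} =
    \begin{cases}
      1/n_\Gamma & \text{if $(g,g')$ and $(h,h')$ lie in the same class $\Gamma$,} \\
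      0 & \text{otherwise.}
    \end{cases}
    \label{eq_uniform}
  \end{equation}
  Transposition permutes the classes and preserves their sizes.
  Hence~\eqref{eq_uniform} is symmetric, and Lemma~\ref{thm_conditional} gives $x \in \RLT^k(\Iso)$.

  \medskip

  For $\RLT_+$ we must also show $y \succeq 0$.
  Now $\M$ is closed under matrix products.
  For diagonal factors this follows from~\ref{enum_algebra}.
  For two counts with exposed roots $u,w$ and $w,v$, glue the graphs at $w$, and join the bags $\{u,w\}$, $\{w,v\}$ and a new bag $\{u,v\}$ to a new bag $\{u,w,v\}$.

  Let $E_\Gamma$ be the indicator function of $\Gamma$ divided by $\sqrt{n_\Gamma}$.
  By~\eqref{eq_uniform}, $y = \sum_\Gamma E_\Gamma^G \otimes E_\Gamma^H$.
  The $E_\Gamma$ form an orthonormal basis of $\M$ for the trace inner product of the $G$-parts.
  For $m \in \M$, left multiplication with $m$ and with $m\T$ are adjoint maps on $\M$.
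  Expanding in the basis gives $\sum_\Gamma E_\Gamma \otimes m E_\Gamma = \sum_\Gamma m\T E_\Gamma \otimes E_\Gamma$, and hence $(I \otimes m^H)\, y = ((m^G)\T \otimes I)\, y$.
  Therefore
  \[
    y^2 = \sum_\Gamma (E_\Gamma^G \otimes I)(I \otimes E_\Gamma^H)\, y = \Big( \sum_\Gamma E_\Gamma^G (E_\Gamma^G)\T \otimes I \Big)\, y .
  \]
  Every nonzero eigenvalue of the symmetric matrix $y$ is thus an eigenvalue of the positive semidefinite matrix in parentheses, and $y \succeq 0$ follows.
  \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm_iso}]
  If the closure is nonempty, apply Lemma~\ref{thm_iso_necessary} with all weights equal to $1$ and use that compatible functions are balanced.
  Conversely, suppose that the homomorphism numbers agree.
  Let $\A$ be the span of the unweighted rooted counts of the graphs in $\F_{k+2}$ or $\F^+_{k+2}$, respectively.
  Its members are balanced by assumption.
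  Since the graph class contains $K_1$ and is closed under gluing at single vertices, $\A$ is a $k$-stable algebra.
  Now Lemma~\ref{thm_iso_sufficient} applies.
  \qed
\end{proof}

Our lower bound shows that no connected graph can be added to the class in part~(i).
We use the graphs of Cai, F\"urer and Immerman~\cite{CaiFI92} and a counting argument of Roberson~\cite{Roberson22}.

\begin{corollary}
  \label{thm_iso_tight}
  Let $k \geq 0$ and let $F$ be connected with $\pd(F) > k+2$.
  Then there are graphs $G$ and $H$ with $\RLT^k(\Iso(G,H)) \neq \emptyset$ and $\hom(F,G) \neq \hom(F,H)$.
  In particular, for every $k$ there are graphs with $\RLT^k(\Iso(G,H)) \neq \emptyset$ and $\RLT_+(\Iso(G,H)) = \emptyset$.
\end{corollary}

\begin{proof}
  Let $H$ have the vertices $(v,a)$ with $v \in V(F)$ and $a \in D_v$, for the domains of the parity programs on $F$.
  Join $(u,a)$ and $(v,b)$ if $uv \in E(F)$ and $a_{uv} = b_{uv}$.
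  Define $G$ in the same way for $\gamma = 0$.
  Map $x \in \Ptight$ to the matrix $\hat{x}$ with $\hat{x}_{(v,a),(v,b)} \coloneqq x_{v,a+b}$ and all other entries zero.
  It is doubly stochastic.
  For $uv \in E(F)$, the entries of $A^G \hat{x}$ and $\hat{x} A^H$ at $((u,a),(v,b))$ are the probabilities, under $x_v$ and $x_u$ respectively, that the bit of $uv$ equals $a_{uv} + b_{uv}$.
  All other entries vanish, so $\hat{x} \in \Iso(G,H)$.
  Using the image of $z^{v,a+b}$ as the conditional point for $((v,a),(v,b))$, Lemma~\ref{thm_conditional} and induction show that $\RLT^k(\Ptight)$ is mapped into $\RLT^k(\Iso(G,H))$.
  The former set is nonempty by Proposition~\ref{thm_lower}.

  Each homomorphism from $F$ to $G$ or $H$ projects to a homomorphism $\psi \colon F \to F$.
  For fixed $\psi$, those to $H$ are the solutions of a linear system over $\GF$, and those to $G$ are the solutions of the associated homogeneous system.
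  So $G$ receives at least as many.
  For the identity $\psi$ it receives strictly more, since then $H$ receives none.

  For the last statement take $F = O_{k+1}$, which lies in $\F_3^+$ because it has treewidth $2$, and apply Theorem~\ref{thm_iso}~(ii).
  \qed
\end{proof}

\section{Conclusions}
\label{sec_conclusions}

On multiple-choice programs, the symmetry condition of RLT has two effects.
It supplies the disjunctions of the cardinality equations~\cite{HofW25}, and it lets the convex combinations for two different disjunctions be glued along their pair of groups.
Theorem~\ref{thm_main} shows that these two effects account for the worst-case rank on every constraint graph with an edge, and Theorem~\ref{thm_iso} shows the same for the refutation of each isomorphism instance.

The hard programs in Theorem~\ref{thm_main} have groups whose size is exponential in the degrees.
For bounded group sizes and unbounded degrees, only the upper bound carries over.

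\begin{question}
  What is the maximum $\RLT$-rank of a program on $F$ if all domains have a prescribed size?
\end{question}

Our results on the semidefinite operator are restricted to graph isomorphism.

\begin{question}
  Which graph parameter gives the maximum $\RLT_+$-rank of programs on $F$?
\end{question}

Finally, grids are the obstructions to small treewidth, and ladders are those to small $2$-treedepth~\cite{HuynhJMSW22}.
The graphs $O_j$ are one family of obstructions to small pivot depth.

\begin{question}
  Which minors must a graph class exclude in order to have bounded pivot depth?
\end{question}

\end{document}
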